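# The maximum common edge subgraph problem: An approximation dichotomy for pairs of monotone minor-free classes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maximum common subgraph problem; Approximation scheme; Graph minors; Hardness of approximation

## Abstract

The Maximum Common Edge Subgraph Problem (MCES) asks for a graph with as many edges as possible that embeds in two given graphs. We draw each input graph from its own class, and assume that both classes are closed under subgraphs and exclude a minor. Assuming P ≠ NP, we determine for every such pair whether MCES has a polynomial-time approximation scheme. There is only one kind of obstruction: one class contains arbitrarily large unions of "dumbbells" of a fixed shape, and the other contains the same graphs without their handles. In particular, a minor-closed class has a scheme exactly when it misses a member of one explicit sequence of series-parallel graphs. We also give the corresponding classification for any fixed number of input graphs.

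## 1. Introduction

A natural way to measure how alike two networks are is to ask how many of their edges can be made to coincide. This leads to the following problem.

**Maximum Common Edge Subgraph Problem (MCES):**

*Given:* graphs $G$ and $H$.

*Find:* a graph isomorphic to subgraphs of both, with the largest possible number $\mathrm{opt}(G,H)$ of edges.

The problem goes back to Bokhari [4], for whom $G$ described communicating tasks and $H$ a network of processors. It is also used to compare molecules [20]. Bahiense, Manić, Piva and de Souza [1] studied its polytope and developed exact algorithms. Their test graphs were sparse and highly structured, yet some instances with 20 vertices remained unsolved. One would therefore like to know which structure makes nearly optimal solutions computable. Since tasks and processors play different roles, this is a question about pairs of graph classes.

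We answer it for all pairs of subgraph-closed classes that exclude a minor, and more generally for pairs of subgraph-closed classes with decompositions in the style of Baker [2]. The answer depends on how the two classes interact. Two classes can each be hard when paired with itself, and still have an approximation scheme when paired with each other.

Section 2 reviews earlier work and Section 3 states the classification. Sections 4 and 5 develop the algorithm, and Section 6 proves the matching hardness result. Section 7 treats three or more graphs.

*Basic definitions and notations.* Graphs are finite and simple. They need not be connected or have equal orders. We write $\|G\|=|E_G|$. A class is *monotone* if it is closed under subgraphs. A *PTAS* provides, for every fixed $\varepsilon>0$, a deterministic polynomial-time $(1-\varepsilon)$-approximation.

In a rooted forest, a *root path* is a path starting at a root, and the *height* is the largest number of vertices on such a path. The *treedepth* of $G$ is the least height of a forest on $V_G$ in which the ends of every edge of $G$ lie on one root path. A graph of treedepth $d$ has no path on $2^d$ vertices, and all its minors are $(d-1)$-degenerate.

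## 2. Previous approximation results

Kann [13] gave a constant-factor approximation for bounded degree. For general graphs, Makarychev, Manokaran and Sviridenko [15] obtained the factor $O(\sqrt n)$. They also excluded the factor $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial algorithms. The problem is NP-hard even for two trees [12].

The closest published work is that of Rautenbach and Werner [18]. For two forests they give a 4-approximation and a scheme with additive error $\varepsilon n$, and they propose a PTAS as the next goal. Schemes are known for two related problems: common induced subforests of forests [19], and common star forests of bounded-degree planar graphs [8].

We call a class *fragile* if for every $\varepsilon>0$ there are a constant $w$ and a polynomial-time algorithm that, given a member $G$, lists subgraphs of treewidth at most $w$ such that every edge of $G$ is missing from at most an $\varepsilon$ fraction of the list. This is an algorithmic edge version of Dvořák's fractional treewidth-fragility [9]. Every class excluding a minor is fragile. Indeed, the edges of its members can be split in polynomial time into $a+1$ sets, any $a$ of which form a graph of treewidth $O(a)$ [7].

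We use several known ideas. Rounding components to $O(\log n)$ types appears in [18], and enumerating their approximate multiplicities follows Chekuri and Khanna [5]. Keeping boundedly many equivalent subtrees is a standard treedepth argument [16]. Lemma 6 is a deterministic second-moment variant of the matching rounding of [6]. Stars of geometrically growing sizes were used for a property-testing lower bound in [14].

## 3. A classification of pairs of classes

A *bundle* of length $q\ge2$ and width $k$ consists of $k$ internally disjoint paths with $q$ edges and the same two ends. These paths are its *strands*. A *thick star* of length $p$ is a star whose edges have been replaced by bundles of length $p$. The former leaves are its *tips*.

A *signature* is a sequence $\sigma=(p;q_1,\dots,q_r;p')$ with $r\ge1$ and all entries at least 2. Take two thick stars of lengths $p$ and $p'$, with centres $z_0$ and $z_r$ and with $k$ tips each. Add vertices $z_1,\dots,z_{r-1}$, and join $z_{i-1}$ to $z_i$ by a bundle of length $q_i$. Give all bundles width $k$. The result is a *dumbbell*, and the $r$ added bundles form its *handle*.

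Let $D_k^\sigma$ be the disjoint union of $k$ such dumbbells, and let $S_k^\sigma$ be the union of their $2k$ thick stars. A pair of classes is *obstructed* if, for some $\sigma$, one class contains $D_k^\sigma$ for all $k$ and the other contains $S_k^\sigma$ for all $k$.

**Theorem 1.** *Let $\mathcal G$ and $\mathcal H$ be monotone fragile classes, and consider MCES with $G\in\mathcal G$ and $H\in\mathcal H$.*

(a) *If the pair is not obstructed, there is a PTAS.*

(b) *If it is obstructed, then for some $c>0$ it is NP-hard to approximate $\mathrm{opt}(G,H)$ within additive error $c(\|G\|+\|H\|)$. In particular, there is no PTAS unless P = NP.*

Note 1: a pair is unobstructed whenever one class has bounded degree. Thus mapping arbitrary planar task graphs onto grids has a PTAS.

Note 2: the subgraphs of the graphs $D_k^{(2;2;2)}$ form a class that is hard when paired with itself. So do the subgraphs of the graphs $D_k^{(3;3;3)}$. Paired with each other, these classes have a PTAS, because no bundle of width 3 belongs to both.

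For minor-closed classes one signature suffices. Write $S_k$ and $D_k$ for the graphs with signature $(2;2;2)$. Give a proper minor-closed class

- *level 1* if it misses some $S_k$;
- *level 2* if it contains every $S_k$ but misses some $D_k$;
- *level 3* if it contains every $D_k$.

**Corollary 2.** *Assume P ≠ NP. Two proper minor-closed classes admit a PTAS if and only if their levels sum to at most 4. A minor-closed class paired with itself admits a PTAS if and only if it misses some $D_k$.*

**Proof.** The graphs $S_k$ and $D_k$ are minors of $S_k^\sigma$ and $D_k^\sigma$, respectively. So a pair is obstructed exactly when one level is 3 and the other is at least 2. The class of all graphs inherits hardness from the planar graphs. □

Forests and outerplanar graphs have level 1, which in particular answers the question in [18]. Graphs of treedepth at most 3 have level 2. Series-parallel graphs and graphs of treedepth at most 4 have level 3.

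With more than two inputs, the handles no longer matter. Let $T_k^p$ consist of $k$ disjoint thick stars of length $p$, each with $k$ tips and bundles of width $k$.

**Theorem 3.** *Fix $j\ge3$ monotone fragile classes, and consider the problem of finding a common subgraph with the most edges of $j$ graphs, one from each class. If for some $p$ every class contains every $T_k^p$, there is no PTAS unless P = NP. Otherwise there is a PTAS.*

## 4. Reduction to hub graphs

We begin by removing long paths. The next lemma is an algorithmic form of a result of Dvořák and Sereni [10].

**Lemma 1.** *In the definition of fragility, one may require that the listed subgraphs have no path on more than $d$ vertices, where $d$ depends only on the class and on $\varepsilon$.*

**Proof.** Extend a listed graph to a chordal graph of treewidth at most $w$, using [3]. Take a breadth-first layering of each component, and delete the layers in one residue class modulo $a$. Each layer is chordal and has treewidth at most $w-1$. Treat all layers recursively, using one residue at each depth of the recursion. There are $a^w$ choices, and each vertex is deleted in at most a $w/a$ fraction of them.

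In a chordal graph, a connected set lying beyond layer $i$ has a clique as its neighbourhood in layer $i$. A clique lies on one root path of any forest witnessing treedepth. Hence, if what remains of each layer has treedepth at most $t$, stacking the forests gives treedepth at most $at$. The final treedepth is therefore at most $a^w$. It remains to take $a$ large. □

A *hub graph* with parameters $(s,d)$ is a graph $X$ with an independent set of vertices, called *hubs*, and a rooted forest of height at most $d$ on the hubs. The components left after deleting the hubs are its *petals*. Each petal must have at most $s$ vertices, and the hubs adjacent to it must lie on one root path.

We write $h(X)$ for the number of hubs. Two hubs are *linked* if they are adjacent to a common petal. The resulting *link graph* $L(X)$ has treedepth at most $d$. Embeddings between hub graphs must send hubs to hubs and non-hubs to non-hubs, but need not respect the forests.

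The next lemma separates the high-degree and low-degree uses of each vertex.

**Lemma 2.** *Fix $d$ and $R$. Given $G$ with no path on more than $d$ vertices, one can compute in polynomial time a hub graph $\hat G$ with parameters $(s,d)$, where $s=s(d,R)$. Its non-hubs are the vertices $v\in V_G$, its hubs are copies $v^*$ of them, and the following hold.*

(i) *Identifying each $v^*$ with $v$ turns $\hat G$ into $G$, bijectively on edges.*

(ii) *If $u^*$ and $v^*$ are linked, then $G$ has $R$ internally disjoint $u$–$v$ paths of length at least 2.*

(iii) *Let $F\subseteq G$ and $B\subseteq V_F$, and suppose that all vertices outside $B$ have degree less than $R/d$ in $F$. After deleting at most $(s+d)|B|$ edges, $F$ embeds in $\hat G$ with exactly the vertices of $B$ on hubs.*

**Proof.** Take a depth-first search forest of $G$. It has height at most $d$, and a copy of it will be the forest on the hubs. Process the vertices bottom-up.

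At a vertex $v$, call the current subtrees of two children *equivalent* if some isomorphism between the graphs they induce preserves adjacency to $v$ and to each ancestor of $v$. Keep $R$ subtrees of each equivalence class, or all of them if there are fewer. Detach the others from the forest, and redirect each edge from a detached subtree to an ancestor $a$ so that it ends at $a^*$.

By induction on height, both the number of classes and the size of the current subtrees are bounded in terms of $d$ and $R$. The petals are the detached subtrees and the final trees. Property (i) is immediate. A detached subtree had $R$ disjoint connected equivalent siblings, which gives (ii).

For (iii), add to $F$ an initially isolated copy $x^*$ of each $x\in B$, placed on the hub $x^*$. We maintain an embedding during the construction.

When $v$ is processed, fewer than $R$ child subtrees contain an $F$-neighbour of a vertex outside $B$ placed on $v$ or one of its ancestors. Interchanging equivalent subtrees is an automorphism of the current graph, so we may arrange that all these subtrees are kept. Such interchanges move neither hubs nor unprocessed vertices. Thus each redirected edge of $F$ has at its upper end a vertex $x\in B$ that has never moved, and we transfer that end to $x^*$.

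Finally, delete the original vertices of $B$ and rename each $x^*$ as $x$. The deleted vertices sit on non-hubs, which have degree at most $s+d$. □

We now show what the absence of obstructions says about a common subgraph.

**Lemma 3.** *Let $\mathcal G,\mathcal H$ be an unobstructed pair of monotone classes, and fix $d$. There are $b_0$ and $R_0$ with the following property. Let $G\in\mathcal G$ and $H\in\mathcal H$ have no path on more than $d$ vertices, let $R\ge R_0$, and let $F$ be a common subgraph of $\hat G$ and $\hat H$. After deleting petals of $F$ incident with at most $dRs(s+d)\,h(F)$ edges in total, one can choose hubs of $F$, called roots, and sets $Z_G,Z_H$ of at most $b_0$ hubs of $\hat G,\hat H$, such that:*

(i) *every component of $F$ minus its roots has at most $b_0$ hubs;*

(ii) *every component of $\hat G-Z_G$ or $\hat H-Z_H$ contains at most one root.*

**Proof.** While two hubs of $F$ have between 1 and $R-1$ common petals in $F$, delete those petals. There are at most $d\,h(F)$ linked pairs and each is treated at most once, which gives the stated loss.

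Every link of $F$ is now realized by $R$ internally disjoint paths in $F$. By Lemma 2(ii), every link of $\hat G$ is realized by $R$ such paths in $G$. All lengths lie between 2 and $d+1$. Label each link of either kind by a length shared by at least $R/d$ of its paths.

Let $\Sigma$ be the finite set of signatures with $r\le2^d$ and entries at most $d+1$. By monotonicity there is a $k$ such that, for no $\sigma\in\Sigma$, one class contains $D_k^\sigma$ and the other contains $S_k^\sigma$. Put
$$\beta=d(k2^d+2k^2),\qquad R_0=d\max_{\sigma\in\Sigma}|V_{D_k^\sigma}|.$$
The roots are the hubs of degree at least $\beta$ in $L(F)$. Since $L(F)$ has no path on $2^d$ vertices, (i) holds when $b_0\ge\beta^{2^d}$. Label each root by a length shared by at least $\beta/d$ of its links in $F$.

Take a maximal family of disjoint paths in $L(\hat G)$, each joining two distinct roots. The labels give each path a signature in $\Sigma$. Suppose that $k$ paths have the same signature $\sigma$. At each of their $2k$ ends, choose $k$ links of $F$ carrying the label of that end. By the choice of $\beta$, their other ends can be taken distinct and outside the $k$ paths.

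Now choose $k$ strands for each of these links and for each link on the paths, one at a time. Their interiors must avoid the ends of all the links and the earlier strands. Fewer than $R/d$ vertices are ever forbidden, so this produces $D_k^\sigma$ in $G$. Making the same kind of choice in $H$, for the links of $F$ only, produces $S_k^\sigma$. This contradicts the choice of $k$.

The family therefore covers at most $k|\Sigma|2^d$ hubs. Let these form $Z_G$. Maximality gives (ii), and $Z_H$ is obtained symmetrically. □

## 5. An approximation scheme

Fix $b$ and $0<\varepsilon<1/30$. Constants in this section may depend on both. Let $X$ and $Y$ be hub graphs with parameters $(b,b)$ and total size $n$, sharing a set $Z$ of at most $b$ hubs. All graphs to be embedded contain $Z$, and all embeddings fix it.

A *part* is a component of $X-Z$ or $Y-Z$. Embedding in a part $K$ means embedding in the graph induced by $K\cup Z$. A *placement* of a graph $P$ is an embedding of a subgraph of $P$. Its *defect* is the number of edges of $P$ left out.

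A common subgraph $F$ is *tame* if it has a set of hubs outside $Z$, called roots, such that every part contains at most one root, and every component of $F-Z$ minus the roots has at most $b$ hubs. Our aim is to compete with every tame subgraph.

**Lemma 4.** *Embeddings into a hub graph with bounded petals and boundedly many hubs can be found, or shown not to exist, in polynomial time.*

**Proof.** Try all maps on the hubs. The petals to be embedded then have boundedly many shapes, where a shape includes the edges to the hubs. Process the host petals in turn, recording all attainable vectors of shape counts. □

*Types and profiles.* A *cluster* is a connected hub graph with at most $b$ hubs and petals of order at most $b$, together with edges from its petals to $Z$ and possibly to one root. It is *rooted* if it has an edge to the root, and *free* otherwise. Its *mass* $\|Q\|$ counts all its edges, and we disregard clusters of mass zero. A tame graph consists of $Z$, its roots and clusters.

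A cluster is determined by the multiplicities of boundedly many petal shapes. Let $c_0$ be the total mass of these shapes. If $2^i\le\|Q\|<2^{i+1}$, round each positive multiplicity down to a number congruent to 1 modulo $\lceil\varepsilon2^i/c_0\rceil$. This preserves connectivity and loses at most $\varepsilon\|Q\|$ edges. The results, for $\|Q\|\le n$, are called *types*.

Each $i$ gives boundedly many types, with masses between $2^{i-1}$ and $2^{i+1}$. So there are $T=O(\log n)$ types, and for some constant $\kappa\ge1$,
$$\sum_{\tau:\ \|\tau\|\le t}\|\tau\|\le\kappa t\qquad\text{for all }t\ge0. \tag{1}$$

Consider a multiset of types with multiplicities $n_\tau$ and total mass $\mu$, where $1\le\mu\le n$. Put $u=\varepsilon\mu/T$ and $j_\tau=\lfloor n_\tau\|\tau\|/u\rfloor$, and replace $n_\tau$ by $\lceil j_\tau u/\|\tau\|\rceil\le n_\tau$. This loses mass at most $\varepsilon\mu$, and $\sum j_\tau\le T/\varepsilon$. Call a multiset *coarse* if it is empty or is given by such data $\mu,(j_\tau)$. There are at most $1+n2^{T+T/\varepsilon}$ coarse multisets, which is polynomial in $n$.

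A *profile* consists of $Z$, a coarse multiset of free types, and possibly a *crown*. A crown is one root with a nonempty coarse multiset of rooted types. There are polynomially many profiles.

*Spare capacity.* Let $\tau$ be a free type with at least one hub, and let $K$ be a part of $X$. A *site* of $\tau$ is the hub set, outside $Z$, of a copy of $\tau$ in $K$. Sites can be listed by Lemma 4. Take a maximal family of disjoint sites. Any family of copies that are disjoint outside $Z$ has at most $b$ times as many members.

Sites are connected in $L(X)$. Contracting them and colouring greedily, we find at least a $1/b$ fraction of the family such that no petal is adjacent to two of its sites. Call these sites *reserved*. Let $c_K(\tau)$ be their number, and put $c(\tau)=\sum_Kc_K(\tau)$. Then
$$K\text{ holds at most }b^2c_K(\tau)\text{ disjoint copies of }\tau. \tag{2}$$
Copies of $\tau$ at distinct reserved sites are disjoint outside $Z$. We make the same definitions in $Y$.

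The next lemma says that a type with much spare capacity can be inserted afterwards. Put $\theta=\varepsilon^2/(2\kappa b^2)$.

**Lemma 5.** *Let a placement in $X$ be given, together with integers $0\le r_\tau\le\theta c(\tau)$ for the free types with hubs. Let $\mu$ be the number of placed edges plus $\sum r_\tau\|\tau\|$. In polynomial time one can add $r_\tau$ copies of each $\tau$ to the graph being placed, while increasing the defect by at most $2\varepsilon\mu$.*

**Proof.** The *load* of a hub is the number of edges placed so far, including those since removed, that have an end in a petal adjacent to it. Loads never decrease, and their sum is at most $b\mu$.

Process the types in any order. Suppose that $r_\tau$ reserved sites of $\tau$ have all their loads at most $\varepsilon\|\tau\|/b$. Put copies there, removing the earlier vertices that they hit. Each copy destroys at most $\varepsilon\|\tau\|$ edges, so at most $\varepsilon\mu$ edges are destroyed in total.

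Otherwise, omit the copies of $\tau$. In this case at least $c(\tau)/2\ge r_\tau/(2\theta)$ hubs have final load above $\varepsilon\|\tau\|/b$. By (1), the total omitted mass is at most
$$2\theta\sum_{y}\ \sum_{\|\tau\|\le b\,\mathrm{load}(y)/\varepsilon}\|\tau\|\ \le\ \frac{2\theta\kappa b^2\mu}{\varepsilon}=\varepsilon\mu.\qquad\square$$

*Rounding a matching.* We need to preserve many linear functions of a fractional matching at once.

**Lemma 6.** *There is $C=C(\varepsilon)$ with the following property. Given a rational fractional matching $x$ in a bipartite multigraph with edge set $O$, one can list matchings in polynomial time such that a uniformly random member $M$ satisfies*
$$(1-\varepsilon)\mu-\varepsilon g\le\mathbb E\,a(M)\le\mu,\qquad \mathbb E\,(\mu-a(M))^+\le\varepsilon\mu+C\sqrt{g\mu} \tag{3}$$
*for every $g\ge0$ and $a:O\to[0,g]$, where $\mu=a\cdot x$.*

**Proof.** Let $\eta\le\varepsilon/3$ be a fixed power of $1/2$, and put $Q=\eta^{-3}=2^j$. Take a polynomially bounded prime $p$ exceeding both $|O|/\varepsilon$ and $Q$ times the number of vertices. Round $x$ down to multiples of $1/p$, obtaining $\tilde x$. The value $\tilde\mu=a\cdot\tilde x$ satisfies $\mu-\tilde\mu\le\min\{\mu,\varepsilon g\}\le\sqrt{g\mu}$.

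Every left vertex makes $(1-\eta)Q$ draws. Each draw yields an incident edge $o$ with probability $\tilde x_o$, and otherwise nothing. Let the draws be 3-wise independent. Delete all drawn edges at right vertices of degree above $Q$. Conditional on one draw, Chebyshev's inequality bounds the probability of its deletion by $Q/(\eta Q)^2=\eta$.

Next perform $j$ halving rounds. In each round, pair up the edges at every vertex, leaving at most one unpaired. This divides the edges into open trails and closed trails of even length. Put $t=\lceil j/\eta\rceil$. In trails with at least $t$ edges, delete every $t$-th edge, starting from a common random offset. The remaining pieces have fewer than $2t$ edges. In each piece keep one of the two alternating classes, using pairwise independent fair bits. Each round halves the degree bound, so the final result is a matching.

After round $i$, scale the total $a$-weight by $2^{i-j}$. Its expectation never exceeds $\mu$. Following it through the process gives
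$$a(M)=(1-\eta)\tilde\mu+\xi-\zeta.$$
Here $\zeta\ge0$ is the scaled weight of the deleted edges, and $\mathbb E\zeta\le\eta\mu+j\mu/t\le2\eta\mu$. The term $\xi$ is the sum of the fluctuations of the draws and of the $j$ rounds. Each has mean zero and, by pairwise independence, variance at most $2tg\mu$. This proves (3).

There are boundedly many stages, each with a uniform sample space of polynomial size. Hence all outcomes can be listed. □

*Combining the parts.* Call a polynomial-time procedure an *$\varepsilon$-oracle* for a part $K$ if it places every profile $P$ that embeds in $K$ with defect at most $\varepsilon\|P\|$.

**Lemma 7.** *Given $\varepsilon$-oracles for all parts and a number $\lambda\ge0$, one can compute in polynomial time a common subgraph $F'$ such that, for every tame $F$,*
$$\|F'\|-\lambda h(F')\ge(1-23\varepsilon)\|F\|-\lambda h(F). \tag{4}$$

**Proof.** Fix a tame $F$ with $m\ge1$ edges and $h$ hubs, and guess $m$ and $h$. Replace the clusters by their types, and coarsen the multiset at each root. Then coarsen the multiset of free types in each part, separately for $X$ and for $Y$. This gives a profile $P_K$ embedded in each part $K$.

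Let $N^*_\tau$ be the smaller of the total numbers of copies of the free type $\tau$ on the two sides. Each of the four rounding operations loses at most $\varepsilon m$. So the mass of the crowns plus $\sum N_\tau^*\|\tau\|$ is at least $(1-4\varepsilon)m$.

Let $\delta>0$ be a small constant, chosen below. For a free type $\tau$, define on the side of $X$
$$g(\tau)=\begin{cases}1&\text{if }\|\tau\|>\delta m,\\ \lceil\delta m\rceil&\text{if }\|\tau\|\le\delta m\text{ and }\tau\text{ has no hub},\\ 1+\lfloor\delta c(\tau)\rfloor&\text{otherwise.}\end{cases}$$
For all $K$ and $\tau$, guess the number $\ell_K(\tau)$ of copies of $\tau$ in $P_K$, rounded down to a multiple of $g(\tau)$. Do the same for $Y$.

There are polynomially many guesses. In the first two cases the quotients $\ell_K(\tau)/g(\tau)$ sum to at most $1/\delta$ over all $K$ and $\tau$. In the third case, (2) leaves at most
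$$\prod_K\bigl(1+\lfloor b^2c_K(\tau)/g(\tau)\rfloor\bigr)\le2^{b^2/\delta}$$
choices for each of $O(\log n)$ types.

Add empty parts so that both sides have equally many. An *option* $o$ consists of a part $K$ of $X$, a part $K'$ of $Y$, and profiles $P_o,P'_o$ of mass at most $m$ such that:

- the profiles have the same crown, or both have none;
- the oracles place them in $K$ and $K'$ with defects at most $\varepsilon\|P_o\|$ and $\varepsilon\|P_o'\|$;
- their numbers $a_\tau(o)$ and $a'_\tau(o)$ of free copies of each $\tau$ round down to the guessed values.

The options are the edges of a bipartite multigraph on the parts. Let $w(o)$ and $h(o)$ be the numbers of edges and hubs in the crown. In $h(o)$ and $h(\tau)$ we do not count $Z$. Find nonnegative $x_o,N_\tau$ satisfying
$$\sum_{o\ni K}x_o=1\quad\text{for every part }K, \tag{5}$$
$$N_\tau\le a_\tau\cdot x,\qquad N_\tau\le a'_\tau\cdot x\quad\text{for every free type }\tau, \tag{6}$$
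$$\sum_ox_o\|P_o\|\le m,\qquad\sum_ox_o\|P'_o\|\le m, \tag{7}$$
$$|Z|+\sum_ox_oh(o)+\sum_\tau N_\tau h(\tau)\le h, \tag{8}$$
$$w\cdot x+\sum_\tau N_\tau\|\tau\|\ge(1-4\varepsilon)m. \tag{9}$$
For $\|\tau\|>\delta m$ the guesses determine $N_\tau^*$, and we fix $N_\tau=N_\tau^*$. For the correct guesses the system is feasible: use the profiles $P_K$, match the parts that share a crown, and match the other parts arbitrarily.

Let $M$ be given by Lemma 6. Let $F^*$ consist of $Z$, the crowns of the options in $M$, and $\lfloor N_\tau\rfloor$ copies of each free type. By (1), taking floors loses at most $\kappa\delta m$, which is at most $\varepsilon m$ for small $\delta$. By (3), the crowns lose at most $2\varepsilon m$ in expectation. Thus
$$\mathbb E\|F^*\|\ge(1-7\varepsilon)m,\qquad\mathbb E\,h(F^*)\le h. \tag{10}$$

We now place $F^*$ in $X$. Take the oracle placements of the profiles $P_o$ with $o\in M$, and discard surplus copies. By (7), their expected total defect is at most $\varepsilon m$. Put $A_\tau=a_\tau\cdot x$, so that $\sum A_\tau\|\tau\|\le m$. At most $(A_\tau-a_\tau(M))^+$ copies of $\tau$ are still missing.

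For types with hubs and $A_\tau\le\theta c(\tau)$, insert the missing copies by Lemma 5. The expected additional defect is at most $4\varepsilon m$.

For the other types, leave the missing copies out. For an option $o$ at $K$, we have $0\le a_\tau(o)-\ell_K(\tau)\le g(\tau)-1$. By (3) and (5), each part is unmatched with probability at most $2\varepsilon$. Applying (3) to the differences $a_\tau(o)-\ell_K(\tau)$ therefore gives
$$\mathbb E\,(A_\tau-a_\tau(M))^+\le2\varepsilon A_\tau+C\sqrt{(g(\tau)-1)A_\tau}.$$
Multiply by $\|\tau\|$ and sum over these types. The first terms contribute at most $2\varepsilon m$. For the square roots there are three cases.

- They vanish when $\|\tau\|>\delta m$.
- The types without hubs have bounded number and mass, so they contribute $O(\sqrt\delta\,m)$.
- The remaining types have $g(\tau)-1\le\delta c(\tau)\le\delta A_\tau/\theta$, so they contribute at most $C\sqrt{\delta/\theta}\,m$.

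Choose $\delta$ so that the square roots contribute at most $\varepsilon m$ in total.

We have placed $F^*$ in $X$ with expected defect at most $8\varepsilon m$, and the same argument applies to $Y$. Let $F'$ consist of $Z$ and the edges placed on both sides. By (10), inequality (4) holds in expectation. Return the best $F'$ over all guesses and all listed matchings. □

The same lemma, applied recursively, supplies its own oracles.

**Theorem 4.** *For fixed $b$ and $\varepsilon$, a common subgraph $F'$ satisfying (4) for all tame $F$ can be computed in polynomial time.*

**Proof.** Let the height of a part be the largest number of its hubs on a root path. We construct oracles by induction on this height, for all $b$ and $\varepsilon$ simultaneously. Lemma 4 handles height zero.

Let $K$ have positive height, and suppose that the profile $P$ embeds in $K$. Since $K$ is connected, one of its hubs $u$ is an ancestor of all the others. Guess the preimage of $u$, deleting $u$ if it has none. Also guess the image of the root of $P$, if there is a root. Identify these at most two pairs and add them to $Z$.

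Now every part of $P$ has at most $b$ hubs, so Lemma 4 gives oracles for them. The parts into which $K$ splits have smaller height, so they have oracles by induction. Moreover, $P$ itself is a tame common subgraph without roots. Apply Lemma 7 to $P$ and $K\cup Z$, with $2b+2$ in place of $b$, accuracy $\varepsilon/23$ and $\lambda=0$. It returns a placement of $P$ with defect at most $\varepsilon\|P\|$.

The recursion has bounded depth, so it runs in polynomial time. □

**Proof (of Theorem 1(a)).** Try all pairs of graphs from the lists of Lemma 1. At the cost of a factor $1-2\varepsilon$, we may assume that $G$ and $H$ have no path on more than $d$ vertices. Take $b_0$ and $R_0$ from Lemma 3. Starting from $\Delta_0=R_0$, define
$$R_i=d\Delta_i+1,\quad s_i=s(d,R_i),\quad\lambda_i=2(s_i+d),\quad c_i=dR_is_i(s_i+d),$$
and choose an integer $\Delta_{i+1}>\max\{\Delta_i,\ 2(2\lambda_i+c_i)/\varepsilon\}$.

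Consider an optimal common subgraph, with $m$ edges. For some $i<\lceil2/\varepsilon\rceil$, the vertices with degree in $(\Delta_i,\Delta_{i+1}]$ have degree sum at most $\varepsilon m$. Guess $i$ and delete these vertices from the optimal subgraph. The set $B$ of vertices whose original degree exceeds $\Delta_{i+1}$ satisfies
$$(2\lambda_i+c_i)|B|\le\varepsilon m. \tag{11}$$

Construct $\hat G$ and $\hat H$ with $R=R_i$. Apply Lemma 2(iii) on both sides, and then Lemma 3. We obtain a common subgraph $F$ with $|B|$ hubs and at least $(1-\varepsilon)m-(\lambda_i+c_i)|B|$ edges.

Guess $Z_G$, $Z_H$ and the partners of their members under $F$. Delete the members without partners, and identify the others with their partners to form $Z$. Then $F$ is tame for $b=\max\{s_i,d,2b_0\}$. By Theorem 4 and (11), we find $F'$ with
$$\|F'\|-\lambda_ih(F')\ge(1-25\varepsilon)m.$$

Whenever $F'$ uses both $v$ and $v^*$ on one side, delete the vertex placed on $v$. This removes at most $\lambda_ih(F')$ edges. By Lemma 2(i), what remains is a common subgraph of $G$ and $H$. Rescaling $\varepsilon$ completes the proof. □

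## 6. Hardness results

We first show that thick stars of polynomial size can imitate vertex labels.

Fix a large integer $B$, and suppose that $N_0$ labels are needed. Put $\ell=\max\{B,\lceil\log_2N_0\rceil\}$ and $Q=4^B$. A word in $\{1,\dots,Q\}^\ell$ agrees in more than $\ell/B$ positions with at most $2^\ell Q^{\ell-\ell/B}=2^{-\ell}Q^\ell$ words. Greedy selection therefore gives $N_0$ words, any two of which agree in at most $\ell/B$ positions. Regard them as $\ell$-element subsets of $\{1,\dots,Q\ell\}$, called *codes*. Put
$$W=B^{Q\ell},\qquad\Lambda=\ell W.$$
For fixed $B$, these numbers and the time needed to find the codes are polynomial in $N_0$. Also $W\le\Lambda/B$.

To *attach* a code $C$ to a vertex $x$ with length $p$, add for each $i\in C$ exactly $W/B^i$ tips, each joined to $x$ by a bundle of length $p$ and width $B^i$. This creates $\Lambda$ strands and at most $\Lambda/B$ tips.

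**Lemma 8.** *Match some tips of an attached code $C$ with tips of an attached code $C'\ne C$. The sum, over the matched pairs, of the smaller of the two widths is at most $5\Lambda/B$.*

**Proof.** There are at most $W/B^{\max(i,j)}$ pairs with widths $B^i$ and $B^j$, so they contribute at most $WB^{-|i-j|}$. Summing over $i\in C$ and $j\in C'$ gives at most $W|C\cap C'|+2\ell W/(B-1)\le5\Lambda/B$. □

In the reduction, codes restrict where each centre may go, and handles pass one bit between two centres.

**Proof (of Theorem 1(b)).** Fix $\sigma=(p;q_1,\dots,q_r;p')$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\sigma$.

We reduce from 1-in-3-SAT with $N$ clauses, in which literals may be negated and each variable occurs at most five times. For some $\alpha>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least $\alpha N$ clauses. This follows from the same statement for 3SAT [11], by replacing each clause $x\vee y\vee z$ with the 1-in-3 clauses $(\bar x,a,b)$, $(b,y,c)$, $(c,d,\bar z)$ on new variables $a,b,c,d$.

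*Construction.* The centres of the thick stars are called *items* in $G$ and *slots* in $H$. They come in groups. Some items are *hungry*, meaning that they have $U=(6r+6)\Lambda$ additional pendant leaves.

- A variable with $t$ occurrences gives a group with items $x_j$ and slots $y_j$, for $j\in\mathbb Z_{2t}$. Each pair $x_jy_j$ and each pair $x_jy_{j+1}$ has its own code, attached to both members with length $p$. The items with even index are hungry.
- A clause gives two groups, each with three items and three slots. Each group has its own code, attached to all six members with length $p'$. One item is hungry in the first group, and two are hungry in the second.

An item and a slot are *compatible* if they share a code, and they then share exactly one. A variable group has exactly two compatible perfect matchings, namely $x_j\mapsto y_{j+\beta}$ for $\beta\in\{0,1\}$. We read $\beta$ as the value of the variable.

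Every handle will run from a variable slot $z_0$ to a clause slot $z_r$, with bundles of lengths $q_1,\dots,q_r$ and width $U$. Consider the equations
$$a_i+a'_i=U\ \ (q_i\text{ even}),\qquad a_i=a_i'\ \ (q_i\text{ odd}),\qquad a'_i+a_{i+1}=U\ \ (i<r). \tag{12}$$
They define a bijection $a_1\mapsto a'_r$ of $\{0,U\}$. We intend $a_1=U$ exactly when $z_0$ holds a hungry item, and $a'_r=U$ exactly when $z_r$ does.

Each occurrence of a variable has its own pair of slots $y_{2i},y_{2i+1}$. Exactly one of them receives a hungry item, and $\beta$ decides which. Join these two slots by handles to unused slots of the two groups of the clause, one in each group. Choose the order so that (12) asks for a hungry item in the first group exactly when the literal is true. It then asks for one in the second group exactly when the literal is false.

Call $z_1,\dots,z_{r-1}$ the *joints* of a handle. Add to $G$ one star $K_{1,U}$ for each joint, and also $|V_H|$ isolated edges.

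There are $12N$ items, $12N$ slots and $6N$ handles. For large $k$ we have $G\subseteq S_k^\sigma$ and $H\subseteq D_k^\sigma$. Moreover, $\|G\|+\|H\|=O(N\Lambda)$.

In this proof, the hubs are the items, slots, tips, joints and centres of the added stars. Let $J$ be the set of non-hubs of $H$. Let $I$ be the set of non-hubs of $G$ outside the isolated edges. Put
$$\Theta=\tfrac12(|I|+|J|)+12N\Lambda.$$

*Counting edges.* Let $F$ be a common subgraph without isolated vertices in which hubs correspond exactly to hubs. Each component of $F$ minus its hubs is an isolated edge of $G$ or a path in $I$. Call such a path *full* if it has two edges to hubs, and *loose* if it has none. Let $u$ count the unused vertices of $I$ and $J$. A path on $v$ vertices accounts for $v+1$ edges if it is full, $v-1$ if it is loose, and $v$ otherwise. Hence
$$\|F\|=\tfrac12(|I|+|J|-u)+\#\text{full}-\#\text{loose}. \tag{13}$$

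*Satisfiable instances.* Put the variable items on slots according to a satisfying assignment. The hungry clause items can then be put where (12) asks for them.

For each item, map the shared code completely. If the item has a second code, map each strand of that code, without its last edge, onto a strand of the slot's second code.

Put the added stars on the joints. In the $i$-th bundle of a handle, place $a_i$ leaves next to $z_{i-1}$ and $a_i'$ leaves next to $z_i$. By (12), an even number of interior vertices remains on each strand. Cover them by isolated edges. Now (13) gives $\mathrm{opt}(G,H)\ge\Theta$.

*Instances far from satisfiable.* Take an optimal common subgraph. There are $O(N\Lambda/B)$ hubs, and non-hubs have degree at most 2. Delete the vertices that are hubs on one side only, and then the isolated vertices. This loses $O(N\Lambda/B)$ edges and leaves a graph $F$ to which (13) applies.

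A full path maps a code strand of $G$ onto a strand of $H$. At most $W$ full paths go into any one handle bundle, and at most $W$ belong to any one item placed on a tip. All others send an item to a slot and a tip to a tip.

Let $\nu$ be the number of items not placed on compatible slots. By Lemma 8,
$$\#\text{full}\le(12N-\nu)\Lambda+O(N\Lambda/B).$$
Call the loose paths and the unused vertices of $I$ and $J$ *faults*, and let $f$ be their number. Then
$$\mathrm{opt}(G,H)\le\Theta-\nu\Lambda-f/2+O(N\Lambda/B). \tag{14}$$

Call a group *good* if all its items are on compatible slots. Good variable groups determine truth values, and we set the other variables arbitrarily. Call a handle *good* if:

- both its groups are good;
- all its joints hold centres of added stars;
- at most $\Lambda$ faults lie in it or are unused leaves of the hubs placed on it.

At most $\nu$ added stars are centred on slots. Any other added star not centred on a joint has at least $U-W\ge\Lambda$ unused leaves. So at most $\nu+f/\Lambda$ joints lack an added star. Each group meets at most ten handles. It follows that $O(\nu+f/\Lambda)$ handles are not good.

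Consider a good handle. Let $a_i$ and $a_i'$ count the edges of $F$ in its $i$-th bundle at $z_{i-1}$ and at $z_i$. An item or slot has at most $2\Lambda$ code strands. Therefore $a_1$ is within $3\Lambda$ of $U$ if the item on $z_0$ is hungry, and within $3\Lambda$ of 0 otherwise. The same holds for $a'_r$ and $z_r$. At each joint, $U-\Lambda\le a_i'+a_{i+1}\le U$.

In each bundle, at most $\Lambda$ strands contain a fault, and at most $4\Lambda$ contain a piece of a code strand joined to one of the two items. The interior of every other strand is covered by leaves and isolated edges. The number of its end edges used by $F$ then has the parity of $q_i-1$. So the equation of (12) for this bundle holds up to $5\Lambda$.

These errors sum to at most $(6r+5)\Lambda<U$. Hence the items at the two ends obey the bijection defined by (12). If all handles of a clause are good, the unique hungry item of its first group shows that exactly one literal is true.

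Consequently $\nu+f/\Lambda=\Omega(\alpha N)$. For a sufficiently large constant $B$, inequality (14) gives $\mathrm{opt}(G,H)\le\Theta-\Omega(\alpha N\Lambda)$. Since $\|G\|+\|H\|=O(N\Lambda)$, this proves (b). □

Note: for $\sigma=(2;2;2)$ the isolated edges are not needed. Without them, $G$ and $H$ have the same order and $O(N)$ components. Joining the components by bridges changes the optimum by $O(N)$. So the hardness also holds for connected graphs of equal order, as required in [1], even when both have treewidth 2.

## 7. Three or more graphs

**Proof (of Theorem 3).** Suppose first that, for every $p$, some class misses some $T_k^p$. Follow the proof of Theorem 1(a) for all $j$ graphs, with $\lambda_i=j(s_i+d)$. Choose $k$ so that, for each $p\le d+1$, some class misses $T_k^p$. Prune the common subgraph $F$, and define and label its roots as in Lemma 3.

If there were $dk$ roots, then $k$ of them would have the same label $p$. The greedy choice of tips and strands would give $T_k^p$ in every input graph. So there are fewer than $dk$ roots. Let them form $Z$, and guess their images.

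Rounding to types and coarsening turns $F$ into a profile $P$ without a crown and with $\|P\|\ge(1-2\varepsilon)\|F\|$. Guess $P$. Theorem 4, with $X=P$ and $\lambda=0$, places $P$ in each of the $j$ hub graphs with defect at most $23\varepsilon\|P\|$. The edges placed in all of them form a common subgraph with at most $h(F)$ hubs. Returning to the original graphs as before gives the ratio $1-O(j\varepsilon)$.

Now suppose that every class contains every $T_k^p$. It suffices to treat $j=3$, since an input graph can be repeated. Consider three-dimensional matching with $N$ elements in each of the three sets and at most three triples per element. For some $\alpha>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\alpha)N$ triples [17].

Give each triple a code. The $i$-th graph has one centre for each element of the $i$-th set. Attach to it, with length $p$, the codes of its triples and enough private codes to make three in all. As in Section 6, a perfect matching gives a common subgraph with $3(p-1)N\Lambda+N\Lambda$ edges.

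Conversely, take any common subgraph. After discarding $O(N\Lambda/B)$ edges, centres correspond to centres and tips to tips. Each of the $3N\Lambda$ strands of the first graph contributes at most $p-1$ edges unless it is preserved completely. By Lemma 8, all but $O(N\Lambda/B)$ completely preserved strands belong to the same code in all three graphs. The triples of these codes form a matching. In the negative case there are therefore at most
$$3(p-1)N\Lambda+(1-\alpha)N\Lambda+O(N\Lambda/B)$$
common edges. For large $B$ this is a constant relative gap. □

## 8. Concluding remarks

Assuming P ≠ NP, we have determined when MCES has a PTAS for any fixed number of graphs drawn from monotone fragile classes. For graphs of equal order, the edge edit distance equals $\|G\|+\|H\|-2\,\mathrm{opt}(G,H)$. The hard instances can be padded with isolated vertices, so Theorem 1 also says when this distance can be approximated within $\varepsilon(\|G\|+\|H\|)$ for every $\varepsilon>0$.

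The exponent of the running time grows very quickly with $1/\varepsilon$, so the scheme is not a practical replacement for the algorithms of [1]. It remains open which unobstructed pairs allow time $f(\varepsilon)n^{O(1)}$, and what the best approximation ratio is for obstructed pairs.

## References

[1] L. Bahiense, G. Manić, B. Piva, C.C. de Souza, The maximum common edge subgraph problem: A polyhedral investigation, *Discrete Applied Mathematics* 160 (2012).

[2] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *Journal of the ACM* 41 (1994).

[3] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM Journal on Computing* 25 (1996).

[4] S. Bokhari, On the mapping problem, *IEEE Transactions on Computers* 30 (1981).

[5] C. Chekuri, S. Khanna, A polynomial time approximation scheme for the multiple knapsack problem, *SIAM Journal on Computing* 35 (2005).

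[6] C. Chekuri, J. Vondrák, R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, in: *Proceedings of SODA*, 2011.

[7] E.D. Demaine, M. Hajiaghayi, K. Kawarabayashi, Algorithmic graph minor theory: decomposition, approximation, and coloring, in: *Proceedings of FOCS*, 2005.

[8] P. Dey, A. Dhar, A. Hota, S. Kolay, A. Mitra, Parameterized complexity of finding a maximum common vertex subgraph without isolated vertices, arXiv:2602.10948.

[9] Z. Dvořák, Sublinear separators, fragility and subexponential expansion, *European Journal of Combinatorics* 52 (2016).

[10] Z. Dvořák, J.-S. Sereni, On fractional fragility rates of graph classes, arXiv:1907.12634.

[11] U. Feige, A threshold of ln n for approximating set cover, *Journal of the ACM* 45 (1998).

[12] M. Grohe, G. Rattan, G.J. Woeginger, Graph similarity and approximate isomorphism, arXiv:1802.08509.

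[13] V. Kann, On the approximability of the maximum common subgraph problem, in: *Proceedings of STACS*, 1992.

[14] M. Kusumoto, Y. Yoshida, Testing forest-isomorphism in the adjacency list model, in: *Proceedings of ICALP*, 2014.

[15] K. Makarychev, R. Manokaran, M. Sviridenko, Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm, *ACM Transactions on Algorithms* 10 (2014).

[16] J. Nešetřil, P. Ossona de Mendez, Tree-depth, subgraph coloring and homomorphism bounds, *European Journal of Combinatorics* 27 (2006).

[17] E. Petrank, The hardness of approximation: gap location, *Computational Complexity* 4 (1994).

[18] D. Rautenbach, F. Werner, Largest common subgraph of two forests, arXiv:2403.03696.

[19] D. Rautenbach, F. Werner, Induced subforests and superforests, arXiv:2403.14492.

[20] J.W. Raymond, E.J. Gardiner, P. Willett, RASCAL: calculation of graph similarity using maximum common edge subgraphs, *The Computer Journal* 45 (2002).
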